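# Self-Stabilizing Asynchronous Relaxation Methods for Linear and Convex Network Flow Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bertsekas and Eckstein proved that ε-relaxation for the minimum cost flow problem terminates under total asynchronism if it is started from a consistent state. Their theorem gives no time bound. We present a deterministic relaxation method for the same asynchronous model that needs no condition on the starting state and has a polynomial bound.

Suppose the problem is feasible and has N nodes and integer data, with unit costs bounded in absolute value by C, and flow bounds and demands by U. Suppose also that the nodes have distinct names and know N, C and U. Then, whatever the memories and channels initially contain, the nodes settle permanently on an optimal integer flow within $O(N^2\log(NC)\log^4(NU))$ asynchronous rounds. Each message, and the memory a node keeps per neighbor, has $O(\log(NC)\log^2(NU))$ bits. The method uses no synchronizer, sequence numbers or termination detection. It also applies to convex piecewise linear costs with integer breakpoints and slopes.

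**Key Words:** Minimum cost flow; relaxation; total asynchronism; self-stabilization; scaling.

## 1. Introduction

Let a directed graph be given on the nodes $1,\dots,N$, where $N\ge2$, with no loops and no two arcs having the same start and the same end. We study the problem

$$\text{minimize}\quad \sum_{(i,j)}\phi_{ij}(f_{ij})\tag{MCF}$$

subject to

$$\sum_{(j,i)}f_{ji}-\sum_{(i,j)}f_{ij}=s_i\quad\text{for every node } i,\tag{1}$$

$$b_{ij}\le f_{ij}\le c_{ij}\quad\text{for every arc }(i,j).\tag{2}$$

Here $b_{ij}\le c_{ij}$ and $s_i$ are integers of absolute value at most $U$. Each $\phi_{ij}$ is convex, and between consecutive integers it is linear with an integer slope of absolute value at most $C$. We take $C$ and $U$ to be positive integers. The linear problem is the case $\phi_{ij}(f_{ij})=a_{ij}f_{ij}$.

A relaxation method attaches a price to each node and lets the price difference across an arc govern its flow. Each node moves its own price so as to reduce its own violation of (1), and can therefore be a separate processor. The main result of Bertsekas and Eckstein ([6], Proposition 5) is that one such method, ε-relaxation, terminates on feasible linear problems in a *totally asynchronous* system. In such a system processors run at unrelated speeds, and messages may be delayed, lost, repeated or reordered. One assumes only that the nodes keep computing and receiving, and that old information eventually disappears.

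That theorem has two limitations. First, it needs a consistent start ([6], Assumption 3). A node whose stored price for a neighbor is too high can reject that neighbor's messages forever, and a feasible but nonoptimal flow on which all nodes agree is never corrected. Second, it gives no time bound. The unscaled method can take time proportional to $C$ ([6], Figure 5). The scaled method is covered one subproblem at a time, so the nodes must also detect the end of each subproblem and initialize the next.

This paper removes both limitations. Our method is *self-stabilizing* [13]: all variables, stored copies and messages in transit may initially be arbitrary. We assume that every node reliably knows its name, its demand, the data and end nodes of its arcs, and $N,C,U$. For a feasible problem, the output is a fixed optimal integer flow after

$$O\big(N^2\log(NC)\log^4(NU)\big)$$

rounds, with $O(\log(NC)\log^2(NU))$ bits per link (Proposition 5). A round is a period in which every node computes and its results displace older information. Rounds serve only to measure time, and the nodes are unaware of them.

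The idea is to replace (MCF) by a chain of regularized problems, called stages. In a stage, a node may retain an imbalance proportional to the displacement of its price. Relaxation then contracts toward a fixed point in the maximum norm, so prices can both rise and fall, and the starting state is forgotten. Each stage is asked only to halve the bound on the imbalances. Its flow correction is acyclic and responds exponentially to price differences. The sensitivity of a node is then controlled by the flow passing through it, which gives a nearly quadratic convergence time even in dense graphs.

All stages run at once, each reading the current output of its predecessor. In finite precision, a contraction only brings prices near the fixed point, and small late changes would keep disturbing the later stages. Each node therefore passes on a second, *latched* price, which it revises only when a nearby test fails. This turns approximate convergence into exact stabilization in $O(N)$ further rounds.

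To our knowledge, no earlier method solves (MCF) exactly in this model from an arbitrary state, in polynomially many rounds, with storage per link polylogarithmic in $N,C,U$. Bertsekas and El Baz [7] prove convergence in the limit for strictly convex costs; for an arbitrary start they need an essentially unique dual solution. The methods of [19] need bounded delays. Exact solution by belief propagation [14] needs a unique optimum and has a pseudopolynomial bound. The self-stabilizing algorithm of [15] finds maximum flows in acyclic networks.

There are also general transformations that make an algorithm self-stabilizing [4], [5], [13]. Those known to us store a whole execution history or the whole problem, use unbounded counters, or restrict the channels. The obstacle to bounded counters is that our channels may initially hold an acknowledgment for every counter value.

We do not claim the fastest method from a clean start. With polynomially bounded data, the linear problem can be solved sequentially in almost linear time [10]. It can also be solved by a randomized algorithm in $N^{1/2+o(1)}(\sqrt N+D)$ synchronous rounds, where $D$ is the diameter [12], and a properly initialized asynchronous system can simulate such rounds. Compared with [6], our method uses longer messages and needs node names and a bound on $U$.

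Several ingredients are borrowed. The notion of ε-complementary slackness and the path argument in Lemma 1 are taken from [6]; see [8] for convex costs. A stage is a variant of the proximal method of multipliers [16], with an exponential response related to those of [3] and [18]. Scaling both costs and imbalances follows [1], and the asynchronous convergence of maximum norm contractions is classical [9]. The rounding procedure adapts Cohen's [11]. Local checking [4], elimination of false leaders by a distance bound [2], and layered composition [13] are standard in self-stabilization. Our contributions are the design and rate analysis of the stages (Proposition 3) and the latching argument (Lemma 3).

## 2. Optimality Conditions and Rounding

All flow vectors below satisfy (2). The *surplus* of node $i$ is

$$g_i=\sum_{(j,i)}f_{ji}-\sum_{(i,j)}f_{ij}-s_i,$$

so $f$ is feasible exactly when every surplus vanishes.

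Let $\phi_{ij}^-$ and $\phi_{ij}^+$ be the left and right derivatives of $\phi_{ij}$, with $\phi^-_{ij}(b_{ij})=-\infty$ and $\phi^+_{ij}(c_{ij})=+\infty$. Let $\partial\phi_{ij}$ be the closed interval between them. For a price vector $p$, the pair $(f,p)$ satisfies *ε-complementary slackness* (ε-CS) on $(i,j)$ if

$$\phi_{ij}^-(f_{ij})-\varepsilon\le p_i-p_j\le\phi_{ij}^+(f_{ij})+\varepsilon.\tag{3}$$

When no arc is mentioned, (3) is required on all arcs.

We use the conformal decomposition theorem [17] in the following form. A difference $x$ of two flow vectors is a sum of positive flows along simple cycles and simple paths. These traverse an arc forward only if $x_{ij}>0$, and backward only if $x_{ij}<0$. Each path leads from a node where $x$ has positive net outflow to one where it has negative net outflow. Consequently every node with nonzero net outflow is an end of some path, and the total flow on the paths is half the sum of the absolute net outflows.

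The first proposition is standard (cf. [6], Proposition 1).

**Proposition 1:** A feasible flow that satisfies ε-CS with some price vector, for some $\varepsilon<1/N$, is optimal.

**Proof:** Otherwise, decompose the difference between a cheaper feasible flow and the given one. By convexity, some cycle of the decomposition has

$$\sum_{\text{forward}}\phi_{ij}^+(f_{ij})-\sum_{\text{backward}}\phi_{ij}^-(f_{ij})<0.$$

The left side is an integer. Adding (3) around the cycle shows that it is at least $-N\varepsilon>-1$, a contradiction. **Q.E.D.**

Our stages produce fractional flows with small surpluses, which we round as follows. Put $H=\lceil\log_2(8N^2)\rceil$, and round each arc flow down to a multiple of $2^{-H}$. Then perform the following procedure for $h=H,H-1,\dots,1$.

**Rounding at Level h:**

**Step 1:** (Pair) Call an arc *odd* if its flow is an odd multiple of $2^{-h}$. Regard it as two *half-arcs*, one at each end node. Each node pairs off its odd half-arcs in a fixed order, leaving at most one unpaired. Two odd half-arcs are *adjacent* if they are paired or belong to the same arc. These two kinds of adjacency alternate, so the components are paths and even cycles.

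**Step 2:** (Color) Give each odd half-arc a distinct *key*. Unpaired half-arcs come first, and ties are broken by the name of the node, the name of the other end, and the direction of the arc. The *preferred color* of a half-arc at $i$ is "out" if $g_i>0$, and "in" otherwise. Color each component alternately, so that the half-arc with the smallest key gets its preferred color.

**Step 3:** (Push) Send $2^{-h}$ units along each odd arc from its "out" end to its "in" end.

**Proposition 2:** If $(f,p)$ satisfies ε-CS and $|g_i|\le1/(2N)$ for all $i$, then rounding produces a feasible integer flow that satisfies ε-CS with $p$.

**Proof:** After level $h$ all flows are multiples of $2^{-h+1}$, so the final flow is integer. Each arc flow stays in its original interval $[\lfloor f_{ij}\rfloor,\lceil f_{ij}\rceil]$. At every point of this interval, $\partial\phi_{ij}$ contains the original $\partial\phi_{ij}(f_{ij})$. Hence (2) and (3) are preserved.

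There are fewer than $N^2$ arcs, so after the initial rounding $\sum_i|g_i|\le 1/2+2N^22^{-H}\le3/4$. We show that no level increases this sum.

The pushes on two paired half-arcs cancel at their node. A node with an unpaired half-arc has a surplus that is an odd multiple of $2^{-h}$, and hence nonzero. A path component has two unpaired half-arcs, at different nodes, and one of them has the smallest key. At its node $|g_i|$ falls by $2^{-h}$, while at the other it rises by at most $2^{-h}$.

The final surpluses are therefore integers whose absolute values sum to less than one. **Q.E.D.**

## 3. Sequential Form of the Algorithm

We use the constants

$$M=\lfloor\log_2(NC)\rfloor+1,\qquad K=\lceil\log_2(4N^2U)\rceil,\qquad \lambda=\lceil\log_2(N+1)\rceil+1,$$

$$Y=3NK\lambda,\qquad \rho=\frac1{64NY},\qquad \tau=\frac1{256N}.$$

The symbol $\|\cdot\|$ denotes the maximum norm. The algorithm has $M$ phases of $K$ stages each. Stage $k$ of phase $m$ has the parameters

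$$\varepsilon=\frac{C}{2^m},\qquad \eta=\frac{\varepsilon}{K\lambda},\qquad \Delta=\frac{2NU}{2^{k-1}},\qquad \gamma=\frac{\Delta}{4Y}.\tag{4}$$

Its input is a pair $(f,p)$ together with a *base price vector* $q$. Its unknown is a vector $y$ with one component per node, which determines new prices and flows as follows.

Let $E$ be the odd function that equals $2^n-1$ at each integer $n\ge0$ and is linear between consecutive integers. Put $\psi(x)=E^{-1}(x/\Delta)$. Then $\psi$ is odd, strictly increasing, and concave for $x\ge0$. Define

$$p(y)=q+\eta y,\qquad d_{ij}(y)=\frac{(p_i(y)-p_i)-(p_j(y)-p_j)}{\eta}.\tag{5}$$

Let $\sigma_{ij}$ be the point of $\partial\phi_{ij}(f_{ij})$ nearest to $p_i-p_j$. The *correction* $x_{ij}(y)$ is the solution $x$ of

$$\sigma_{ij}+\eta\, d_{ij}(y)-\eta\,\psi(x)\in\partial\phi_{ij}(f_{ij}+x),\qquad b_{ij}\le f_{ij}+x\le c_{ij}.\tag{6}$$

The solution exists and is unique, because (6) is the optimality condition for minimizing a continuous strictly convex function over a compact interval. We write $f(y)=f+x(y)$, and denote the surpluses of $f(y)$ by $g_i(y)$.

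The correction is zero when $d_{ij}(y)=0$. If $x,x'$ are the corrections for two values $d\le d'$, monotonicity of $\partial\phi_{ij}$ gives

$$(x'-x)\big[(d'-d)-(\psi(x')-\psi(x))\big]\ge0.$$

This excludes $x'<x$ and yields

$$0\le\psi(x')-\psi(x)\le d'-d.\tag{7}$$

Three facts follow, for any input to the stage:

1) The function $g_i(y)$ is continuous and bounded, and depends only on the components of $y$ at $i$ and its neighbors.

2) It is nonincreasing in $y_i$, nondecreasing in the other components, and unchanged when one constant is added to all components.

3) If $(f,p)$ satisfies α-CS on $(i,j)$, then by (6) the pair $(f(y),p(y))$ satisfies $(\alpha+\eta|\psi(x_{ij}(y))|)$-CS there.

**Relaxation Iteration at Node i:** With the other components held fixed, replace $y_i$ by the value $T_i(y)$ at which

$$g_i(y)=\gamma y_i.\tag{8}$$

This value exists and is unique by 1) and 2). It does not depend on the old $y_i$.

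We say that $y$ *satisfies node* $i$ if $|g_i(y)|\le\Delta/2$ and $(f(y),p(y))$ satisfies $(k\varepsilon/K)$-CS on every arc incident to $i$. The task of the stage is to find a vector $z$ that satisfies all nodes. Its output is $(f(z),p(z))$.

### The Scaled Algorithm

The base price vector is fixed within a phase. It is zero in the first phase, and in each later phase it is the final price vector of the preceding one.

The first stage of a phase receives $p=q$, together with the flow in which $f_{ij}$ is the smallest minimizer of $\phi_{ij}(u)-(q_i-q_j)u$ over $[b_{ij},c_{ij}]$. Every other stage receives the output of the stage before it. The flow produced by the last stage of the last phase is rounded as in Section 2.

Before rounding, the flow of an arc at any stage is determined by the values $z_i,z_j$ of its two end nodes in that stage and the earlier ones. Flows therefore need not be stored or transmitted.

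## 4. Complexity Analysis

We call the input of a stage *proper* if:

(a) The vector $q$ satisfies $2\varepsilon$-CS with some feasible flow.

(b) The pair $(f,p)$ satisfies $((k-1)\varepsilon/K)$-CS.

(c) Every surplus of $f$ has absolute value at most $\Delta$.

The following estimate is proved in Section 5.

**Proposition 3:** For a stage with proper input there is a vector $y^*$, with $\|y^*\|\le Y$, that has two properties.

(i) For every node $i$ and every $y$ with $\|y\|\le Y$,

$$|T_i(y)-y_i^*|\le(1-\rho)\|y-y^*\|.$$

(ii) A vector satisfies node $i$ whenever its components at $i$ and at the neighbors of $i$ are within $3\tau$ of those of $y^*$.

Thus a stage needs $O(\rho^{-1}\log(Y/\tau))=O(N^2\log^3(NU))$ sweeps of relaxation. The next proposition shows that the stages fit together, whichever satisfying vectors they find.

**Proposition 4:** Let (MCF) be feasible. If each stage preceding a given stage uses a vector that satisfies all nodes, then the given stage has proper input. If every stage uses such a vector, the rounded flow is integer and optimal, and it satisfies ε-CS with the final prices for some $\varepsilon<1/N$.

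**Proof:** At the start of a phase, $(f,p)$ satisfies 0-CS and $|g_i|\le2(N-1)U+U\le2NU$. Hence (b) and (c) hold for $k=1$. For larger $k$ they say exactly that the preceding stage satisfied all nodes.

Condition (a) holds in the first phase, since every feasible flow satisfies $C$-CS with zero prices. A phase ends with ε-CS and with $|g_i|\le2NU/2^K\le1/(2N)$. By Proposition 2, its final prices satisfy ε-CS with a feasible flow, which is (a) for the next phase.

In the last phase $\varepsilon=C/2^M<1/N$, so Propositions 1 and 2 give the remaining claims. **Q.E.D.**

## 5. Proof of Proposition 3

The map $y\mapsto g(y)/\gamma$ is continuous and bounded. By Brouwer's theorem it has a fixed point $y^*$, which solves (8) at all nodes. Write $x^*=x(y^*)$, $f^*=f(y^*)$ and $p^*=p(y^*)$.

**Lemma 1:** We have $\|y^*\|\le Y$ and $|\psi(x_{ij}^*)|\le\lambda-1$ for all arcs. At each node, the sum of $|x^*_{ij}|$ over the incident arcs is at most $2N\Delta$.

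**Proof:** Put $\mu=\max\{1,\|y^*\|/Y\}$. By (4) and (8), $|g_i(y^*)|\le\mu\Delta/4$.

By (7), a nonzero $x^*_{ij}$ has the sign of $d_{ij}(y^*)$. Thus the correction always moves flow toward a node with a strictly smaller value of $p_i^*-p_i$, and its conformal decomposition contains no cycles. By (c), the total flow on its paths is at most

$$\tfrac12N(\Delta+\mu\Delta/4)\le\mu N\Delta.\tag{9}$$

In particular $|x^*_{ij}|\le\mu N\Delta$. Since $E(\lambda-1)\ge N$, concavity gives

$$|\psi(x_{ij}^*)|\le\mu\,\psi(N\Delta)\le\mu(\lambda-1).\tag{10}$$

By (b) and fact 3), the pair $(f^*,p^*)$ satisfies $\mu\varepsilon$-CS, because $(k-1)\varepsilon/K+\mu\eta\lambda\le\mu\varepsilon$.

We now show that $\mu=1$. Let $f^\circ$ be the feasible flow in (a). The net outflow of $f^\circ-f^*$ at node $i$ is $g_i(y^*)=\gamma y_i^*$. Hence each node with $y_i^*\ne0$ is an end of a path in the decomposition of $f^\circ-f^*$. This path starts where $y^*$ is positive and ends where $y^*$ is negative.

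On a forward arc $(u,v)$ of the path we have $f^*_{uv}<f^\circ_{uv}$, and so

$$p_u^*-p_v^*\le\phi_{uv}^+(f^*_{uv})+\mu\varepsilon\le\phi_{uv}^-(f^\circ_{uv})+\mu\varepsilon\le q_u-q_v+(2+\mu)\varepsilon.$$

If the path goes from $u$ to $v$ along a backward arc $(v,u)$, then $f^*_{vu}>f^\circ_{vu}$, and so

$$p_v^*-p_u^*\ge\phi_{vu}^-(f^*_{vu})-\mu\varepsilon\ge\phi_{vu}^+(f^\circ_{vu})-\mu\varepsilon\ge q_v-q_u-(2+\mu)\varepsilon.$$

In both cases $\eta(y_u^*-y_v^*)\le3\mu\varepsilon$. Adding along the path, and using the opposite signs at its ends, we obtain

$$\eta|y_i^*|\le3\mu(N-1)\varepsilon<\mu\eta Y.$$

Therefore $\|y^*\|<\mu Y$, which forces $\mu=1$. The second claim now follows from (10). The third follows from (9), since a simple path uses at most two arcs at any node. **Q.E.D.**

**Lemma 2:** If $|d_e(y)-d_e(y^*)|\le r\le1$ for every arc $e$ incident to $i$, then

$$|g_i(y)-g_i(y^*)|\le8N\Delta r.$$

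**Proof:** Within distance one of a point $u$, the slope of $E$ is at most $2^{\lfloor|u|\rfloor+1}\le2(1+|E(u)|)$. By (7), $\psi(x_e(y))$ is within $r$ of $\psi(x_e^*)$. Since $x=\Delta E(\psi(x))$, it follows that

$$|x_e(y)-x_e^*|\le2r(\Delta+|x_e^*|).$$

Add this over the fewer than $2N$ arcs at $i$ and apply Lemma 1. **Q.E.D.**

To prove (i), let $r=\|y-y^*\|$. Then $r\le2Y$, so $\rho r\le1$. Define

$$y_i'=y_i^*+(1-\rho)r,\qquad y_j'=y_j^*+r\quad(j\ne i).$$

On every arc $e$ at $i$, the values $d_e(y')$ and $d_e(y^*)$ differ by $\rho r$. Since $8N\Delta\rho=\gamma/2$, Lemma 2 gives

$$g_i(y')\le\gamma y_i^*+\gamma r/2\le\gamma y_i'.$$

We also have $y_j\le y_j'$ for $j\ne i$. Fact 2) therefore implies $T_i(y)\le y_i'$. The same argument with $-r$ in place of $r$ gives $T_i(y)\ge y_i^*-(1-\rho)r$.

To prove (ii), let $y$ be as described there. On each arc $e$ at $i$ we have $|d_e(y)-d_e(y^*)|\le6\tau$. Lemmas 1 and 2 give

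$$|g_i(y)|\le\gamma Y+48N\Delta\tau\le\Delta/2.$$

By (7) and Lemma 1, $|\psi(x_e(y))|\le\lambda-1+6\tau\le\lambda$. Since $\eta\lambda=\varepsilon/K$, condition (b) and fact 3) give $(k\varepsilon/K)$-CS on $e$. This proves Proposition 3.

## 6. The Self-Stabilizing Asynchronous Version of the Algorithm

Put $\theta=\rho\tau/2$. For each of the $MK$ stages, node $i$ keeps three variables:

- a *working price* $y_i$, which is a multiple of $\theta$ in $[-Y,Y]$;
- a *latched price* $z_i$, with the same range;
- a *flag* $w_i\in\{0,1\}$.

For each of its half-arcs and each rounding level, it also keeps a *label* $(\kappa,\ell,\chi)$. This consists of a key, an integer distance $0\le\ell\le2N^2$, and a color. Every bit pattern is read as some value in the stated range.

A message from $j$ to $i$ contains the stage variables of $j$ and its labels for the arcs joining the two nodes. Node $i$ stores one such copy per neighbor. From its own latched prices and the stored ones, it evaluates the formulas of Section 3 on its arcs. It then evaluates the rounding levels, using the colors in its own labels. The resulting price and arc flows are its *output*. All these quantities are rational, and they are defined even when the stored values are inconsistent.

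Changes occur only at times $t_0<t_1<\cdots$ tending to infinity. At each such time, each node undergoes one of the following events.

**Event 1.** The node is idle.

**Event 2.** The node *updates*. Using the values it held before the event, it performs Steps 1–3 for every stage and Step 4 for every rounding level.

> **Step 1:** (Relax) Let $u$ be the point of $[-Y,Y]$ nearest to $T_i(y)$, where $T_i(y)$ is computed from the stored working prices. Move $y_i$ toward $u$ by the largest multiple of $\theta$ that does not carry it past $u$.
>
> **Step 2:** (Test) Set $w_i=0$ if $z_i$ and the stored latched prices satisfy node $i$. Otherwise set $w_i=1$.
>
> **Step 3:** (Latch) If $|z_i-y_i|>2\tau$, and either $w_i$ or the stored flag of some neighbor equals 1, set $z_i:=y_i$.
>
> **Step 4:** (Label) Give each odd half-arc the lexicographically smallest of the following candidates. One is its own key, with distance 0 and its preferred color. In addition, each label $(\kappa,\ell,\chi)$ of an adjacent half-arc with $\ell<2N^2$ supplies the candidate $(\kappa,\ell+1,\bar\chi)$, where $\bar\chi$ is the opposite color. Give every other half-arc a fixed default label.

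**Event 3.** The node receives messages from one or more neighbors and overwrites the corresponding stored copies. A message is either a copy of the sender's variables taken at an earlier time, or an arbitrary string. A string of the latter kind is regarded as taken before $t_0$.

We retain the first two assumptions of [6], and assume nothing about the initial values.

**Assumption 1.** Each node updates infinitely often, and receives infinitely many messages from each neighbor.

**Assumption 2.** For each time $t$, all messages received sufficiently late were taken after $t$.

An interval $(t,t']$ is a *round* if it contains a time $t''$ with two properties: every node updates during $(t,t'']$, and every copy held at time $t'$ or later was taken at time $t''$ or later. By the two assumptions, every execution can be divided into consecutive rounds. We fix any such division. For example, suppose every node updates in every period of length $P$, and no stored copy is ever older than $P$. Then any interval of length $2P$ is a round.

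We say that a property of a variable holds *after round* $n$ if it holds for the variable and all its stored copies at all times from the end of that round. We will repeatedly use the following consequence of the definition:

(R) If every update made later than round $n$ produces a value with a given property, then that property holds after round $n+1$.

A variable is *settled* once it and all its stored copies have a common value that they keep forever. We can now state the main theorem.

**Proposition 5:** Let Assumptions 1 and 2 hold, and let the initial variables, stored copies and messages be arbitrary.

(a) If (MCF) is feasible, then after $O(N^2\log(NC)\log^4(NU))$ rounds the outputs never change, and the two ends of each arc output the same flow. This flow is integer and optimal, and it satisfies ε-CS with the output prices for some $\varepsilon<1/N$.

(b) Whether or not (MCF) is feasible, all variables eventually settle. The problem is infeasible exactly when some node has nonzero surplus in the final output.

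(c) Each message, and the memory a node keeps between events per neighbor, has $O(\log(NC)\log^2(NU))$ bits, apart from the problem data.

The round bound in (a) concerns the outputs. The working prices may continue to make small moves for longer, and for them we assert only the finite termination in (b). The proof rests on three lemmas.

**Lemma 3:** Suppose the latched prices of all stages preceding a given stage are settled and give it proper input. Then within

$$\lceil\rho^{-1}\ln(4Y/\tau)\rceil+3(N+1)$$

further rounds, its latched prices settle on a vector that satisfies all nodes.

**Proof:** All nodes now evaluate the same functions $T_i$ and $g_i$. Let $y^*$ be as in Proposition 3, and count rounds from this point. Define

$$r_0=2Y,\qquad r_{n+1}=(1-\rho)r_n+\theta.$$

We claim that $|y_i-y_i^*|\le r_n$ holds after round $n$, for all $i$. For $n=0$ this follows from the range of the variables.

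Suppose it holds for $n$. By Proposition 3(i), any later update computes a value $T_i$ within $(1-\rho)r_n$ of $y_i^*$. Projection onto $[-Y,Y]$ does not increase this distance, and Step 1 ends within $\theta$ of the projection. The claim for $n+1$ follows from (R).

We have $r_n\le2Y(1-\rho)^n+\tau/2$. Hence, after $\lceil\rho^{-1}\ln(4Y/\tau)\rceil$ rounds,

$$|y_i-y_i^*|\le\tau\quad\text{for all }i.\tag{11}$$

From then on each $z_i$ changes at most once. Indeed, a change puts $z_i$ within $\tau$ of $y_i^*$, and by (11) the condition $|z_i-y_i|>2\tau$ can never hold again.

Divide the next $3(N+1)$ rounds into $N+1$ groups of three. In some group no latched price of the stage changes. Let $z$ be the latched vector during that group, and let $t^*\le\infty$ be the first later time at which it changes.

From the end of the group's first round until $t^*$, every stored latched price agrees with $z$. Hence, from the end of its second round until $t^*$, every flag and every stored copy of a flag correctly reports whether $z$ satisfies the node concerned.

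Suppose $z$ does not satisfy some node $i$. During the third round, $i$ and each of its neighbors perform an update while seeing $w_i=1$. None of them changes its latched price. Each such node $j$ therefore has $|z_j-y_j|\le2\tau$ at that update, and so $|z_j-y_j^*|\le3\tau$ by (11). Proposition 3(ii) then says that $z$ satisfies $i$, a contradiction.

Thus $z$ satisfies all nodes, and all flags and their copies are zero from the end of the second round until $t^*$. A change at $t^*$ would require a flag equal to 1 just before it. Hence $t^*=\infty$. **Q.E.D.**

**Lemma 4:** Suppose the latched prices of all stages preceding a given stage are settled. Then all variables of that stage eventually settle, whether or not its input is proper.

**Proof:** The working prices have a finite range. Let $\overline y_i$ and $\underline y_i$ be the largest and smallest values that $y_i$ takes at arbitrarily late times. Eventually $y_i$ and all its copies lie between them.

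Suppose that $a=\max_j(\overline y_j-\underline y_j)$ is positive, and let $i$ attain the maximum. Then $y_i$ moves up to $\overline y_i$ infinitely often. An upward move never passes $T_i$, so $\overline y_i\le T_i(y)$ for some $y\le\overline y$. By fact 2), and by the symmetric argument for downward moves,

$$g_i(\overline y)\ge\gamma\overline y_i,\qquad g_i(\underline y)\le\gamma\underline y_i.$$

On the other hand, $\overline y_j\le\underline y_j+a$ for all $j$, with equality at $i$. Fact 2) therefore gives $g_i(\overline y)\le g_i(\underline y)$. Together these inequalities imply $\gamma a\le0$, a contradiction.

The working prices therefore settle. After that, each $z_i$ changes at most once, and then the flags settle as well. **Q.E.D.**

**Lemma 5:** Suppose that all latched prices, and the labels of all rounding levels preceding level $h$, are settled. Then within $4N^2+1$ further rounds the labels of level $h$ settle, with the colors prescribed in Section 2.

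**Proof:** By induction over the levels, the two ends of each arc agree on its flow at the start of level $h$. The odd half-arcs, their adjacency, their keys and their preferred colors are therefore fixed. The labels of the other half-arcs settle in one round.

Call a label $(\kappa,\ell,\chi)$ of an odd half-arc $v$ *valid* if there is a walk of length $\ell$ to $v$ from an odd half-arc with key $\kappa$, and $\chi$ is the preferred color of that half-arc reversed $\ell$ times.

Step 4 produces an invalid label only from an invalid label whose distance is smaller by one. By (R), every invalid label has distance at least $n$ after $n$ rounds. After $2N^2+1$ rounds, therefore, all labels and their copies are valid.

Let $v^*$ have the smallest key in its component, and let $v$ be at distance $\ell$ from $v^*$. The smallest valid label of $v$ has the key of $v^*$, distance $\ell$, and the color prescribed in Section 2. For $\ell=0$ this label is always a candidate. For $\ell>0$ it is a candidate once an adjacent half-arc at distance $\ell-1$ has settled on its own smallest valid label. By (R) and induction, $v$ settles within $\ell+1$ more rounds. Since there are fewer than $2N^2$ half-arcs, the result follows. **Q.E.D.**

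**Proof of Proposition 5:** Suppose (MCF) is feasible, and take the stages in order. Once the preceding stages have settled on vectors satisfying all nodes, Proposition 4 shows that the next stage has proper input. By Lemma 3, its latched prices settle on such a vector within $O(N^2\log^3(NU))$ more rounds.

There are $MK=O(\log(NC)\log(NU))$ stages. By Lemma 5, the $H$ rounding levels take a further $O(N^2\log N)$ rounds. The outputs depend only on latched prices and labels, so they are then fixed, and they equal the result of the scaled algorithm of Section 3. Proposition 4 proves (a).

Lemmas 4 and 5 do not use feasibility, and applying them in order shows that all variables settle. The final flow satisfies (2), so it has a nonzero surplus if the problem is infeasible. If the problem is feasible, it has none by (a). This proves (b).

Finally, the variables of one stage occupy $O(\log(Y/\theta))=O(\log(NU))$ bits per node, and the labels occupy $O(H\log N)=O(\log^2N)$ bits per arc. Summing over the $MK$ stages proves (c). **Q.E.D.**

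Any method needs $\Omega(N)$ rounds in the worst case, since on a directed cycle the cost of one arc can determine every optimal arc flow. We do not know whether a nearly linear number of rounds is possible from an arbitrary state with storage as small as in (c).
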